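# Optimal compression and fractional differential operators: sharp bounds in parameter learning, image regularization and decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the spectral approximation of Bartels and Weber for fractional image regularization and decomposition can be improved. First we study their bilevel problems with a strongly convex barrier and weighted training sets in a small Sobolev ball. The best worst-case accuracy with which the optimal parameters can be recovered from $N$ averaged statistics of the training pairs is $\exp(-(\pi^2/4+o(1))N/\log N)$. We also find, with its leading constant, the number of bits needed to store a training set for a later update of the parameters. Second we consider a fixed image of positive Sobolev regularity whose spectrum satisfies a polynomial lower bound. The best $N$-dimensional trial space for a box of parameters has error $\exp(-(c+o(1))N/\log N)$, and we give $c$ explicitly for both models. If the box contains the order zero, then $c$ can depend on the admissible weights.

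## 1 Introduction

Learning the parameters of a variational image model requires the solution of one problem for many parameter values and many images. The cost depends on how many numbers are used to represent the images and the solutions. In this paper we determine the smallest possible number for two fractional models.

Antil and Bartels [1] denoise an image $g$ on the torus $\mathbb T^d$ by minimizing
$$E(u)=\tfrac12\|(-\Delta)^{s/2}u\|^2+\tfrac\alpha2\|u-g\|^2. \tag{1}$$
Bartels and Weber [3] introduce the decomposition model
$$I(u,v)=\tfrac12\|(-\Delta)^{s_1/2}u\|^2+\tfrac\alpha2\|u+v-g\|^2+\tfrac\beta2\|(-\Delta)^{s_2/2}v\|^2 \tag{2}$$
with $s_2\le0\le s_1$. Building on [2, 16], they learn the parameters by minimizing $\frac12\|u-u_d\|^2+\varphi$, where $u_d$ is the clean image and $\varphi$ is a convex barrier. For (1) with small data in $H^\omega$, they prove that $N$ Fourier modes determine the optimal parameters up to $O(N^{-\omega/d})$.

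Faster rates are known from model reduction for fractional diffusion. Bonito, Guignard and Zhang [4] reach accuracy $\varepsilon$ for a range of orders with a space of dimension $O(\log^2(1/\varepsilon))$. The rational Krylov spaces of [6] converge geometrically, at a rate that deteriorates logarithmically with the length of the spectral interval. Li and Li [9] treat the functions $(\lambda^s+\alpha)^{-1}$ and obtain estimates of the type $\exp(-c\sqrt N)$. These are upper bounds for particular methods. We are not aware of lower bounds for (1) or (2) that apply to arbitrary spaces or statistics.

Several of our tools are classical. The use of Blaschke products for widths of holomorphic classes is developed in [7], and geometrically spaced nodes are used in [12]. Rates of the form $\exp(-cN/\log N)$ occur for weighted Hardy balls in [17]. Lower bounds for such balls do not transfer to the much smaller families considered here, which have two or four real parameters. In logarithmic frequency the multiplier of (1) is a Fermi–Dirac function, whose rational approximation is studied in [11]. Learning from averaged statistics is the framework of [8], the communication cost of convex optimization is studied in [18], and the passage from widths to entropy follows ideas in [10].

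### 1.1 Contribution of this work

We say that a sequence has *exponent* $c$ if it equals $\exp(-(c+o(1))N/\log N)$ as $N\to\infty$. All logarithms are natural.

The first part concerns the learned parameters. As in [3], the barrier is strongly convex and the data are small. For a weighted training set, the discrete problem of [3] depends only on averages of finitely many quadratic statistics of the pairs $(g,u_d)$. We admit $N$ arbitrary statistics and an arbitrary rule that computes parameters from their averages. Theorem 1 shows that the optimal worst-case error has exponent $\pi^2/4$. This constant is the same for both models, and it does not depend on the dimension, the smoothness, the parameter box or the barrier.

Theorem 2 admits any deterministic encoding. Suppose that a training set is to be stored so that the parameters can be computed to accuracy $\varepsilon$ after it is merged with new data. The necessary and sufficient number of bits is
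$$\Big(\frac{2}{\pi^2\log2}+o(1)\Big)\log^2\frac1\varepsilon\;\log\log\frac1\varepsilon .$$

The second part concerns the solutions for one fixed image $g\in H^\omega$, $\omega>0$, which has a full spectrum in the sense of Definition 2. Theorems 3 and 4 show that the error of the best trial space has exponent $\pi\Theta(\mu)$, where
$$\Theta(\mu)=\begin{cases}\pi/2,&0\le\mu\le1,\\ \arctan(\pi/\log\mu),&\mu>1,\end{cases} \tag{3}$$
and $\mu$ is an explicit function of the parameter box. For the two boxes used in the experiments of [3], the exponents are approximately $1.625$ and $0.604$.

All results are asymptotic and concern images with unrestricted frequencies. They measure dimension and memory, not running time.

### 1.2 Overview

Section 2 provides the notation and four approximation lemmas. Training sets are treated in Section 3. Section 4 determines the optimal rate of trial spaces for image regularization, and Section 5 does so for image decomposition.

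## 2 Fractional multipliers and approximation in sectors

### 2.1 Solution operators and widths

All images have mean zero. We normalize the measure on $\mathbb T^d$ so that $\|g\|^2=\sum_{k\ne0}|\hat g_k|^2$, and we write $|g|_\omega^2=\sum_{k\neq0}|k|^{2\omega}|\hat g_k|^2$. Let $\Lambda=\frac12\log(-\Delta)$, so that $f(\Lambda)g$ has the Fourier coefficients $f(\log|k|)\hat g_k$. The spectrum of $\Lambda$ is $X=\{\log|k|:k\in\mathbb Z^d\setminus\{0\}\}$.

For (1) we use the parameter $y=(p,\alpha)$ with $p=2s$. The minimizer is $u=f_y(\Lambda)g$ with
$$f_y(x)=F_{p,\alpha}(x):=\frac{\alpha}{\alpha+e^{px}}=1-\frac1{1+\alpha e^{-px}}. \tag{4}$$
For (2) we use $y=(p,\alpha,q,\beta)$ with $p=2s_1$ and $q=-2s_2$. By [3, Section 6], the minimizer is $u=f_y(\Lambda)g$, $v=D_y(\Lambda)^{-1}g$, where
$$D_y(x)=1+\frac\beta\alpha e^{-qx}+\beta e^{-(p+q)x},\qquad f_y(x)=\frac{\beta e^{-(p+q)x}}{D_y(x)}. \tag{5}$$
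These multipliers take values in $[0,1]$ for $x\ge0$.

A *box* is a set $Y=[p_0,p_1]\times[\alpha_0,\alpha_1]$ for (1), and a set
$$Y=[p_0,p_1]\times[\alpha_0,\alpha_1]\times[q_0,q_1]\times[\beta_0,\beta_1]$$
with $\alpha_0>0$ for (2). All intervals lie in $[0,\infty)$ and have positive length.

**Definition 1 (Kolmogorov width).** For a subset $\mathcal M$ of a complex Hilbert space let
$$d_N(\mathcal M)=\inf_{\dim V\le N}\ \sup_{u\in\mathcal M}\operatorname{dist}(u,V).$$

**Definition 2 (Full spectrum).** An image $g\in L^2$ has a *full spectrum* if there are $\gamma,\nu>0$ such that, for every sufficiently large $x$, some $k\in\mathbb Z^d$ satisfies
$$x\le\log|k|\le x+e^{-\gamma x},\qquad|\hat g_k|\ge|k|^{-\nu}.$$

A polynomial lower bound along an arithmetic progression on one coordinate axis suffices. For example, the stripe image $\operatorname{sign}\sin\xi_1$, $\xi\in\mathbb T^d$, has a full spectrum. If $g$ has a full spectrum, then so does $e^{-p\Lambda}g$ for $p\ge0$. Some condition is needed for lower bounds, since trigonometric polynomials have solution sets of finite dimension.

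In the lower bounds we write
$$\ell=\log N,\qquad g_N=\mathbf 1_{[\ell^4,\infty)}(\Lambda)g .$$
The map $g\mapsto g_N$ is an orthogonal projection that commutes with all multipliers. Hence replacing $g$ by $g_N$ does not increase the widths of a solution set.

### 2.2 Approximation in sectors

Let $\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$. We will use the identity $\int_0^\infty\log\coth t\,dt=\pi^2/8$.

**Lemma 1 (Interpolation error).** *Let $0<\theta<\pi/2$, $x_*\ge0$ and $M>0$. As $T\to\infty$, there are*
$$n=(1+o(1))\frac{T\log T}{\pi\theta}$$
*points $x_i\ge0$ and real functions $\chi_i$ on $X$, vanishing outside $[0,MT]$, with the following property. If $f$ is holomorphic in $x_*+\Sigma_\theta$ and $|f|\le1$ on $[0,\infty)\cup(x_*+\Sigma_\theta)$, then*
$$\Big|f-\sum_{i=1}^nf(x_i)\chi_i\Big|\le e^{-T}\quad\text{on }X\cap[0,MT].$$

*Proof.* The finitely many points of $X\cap[0,x_*+1]$ are reproduced exactly by their indicator functions. It remains to treat $z=x-x_*\in[1,MT]$.

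The function $\zeta(z)=\tanh(\frac\pi{4\theta}\log z)$ maps $\Sigma_\theta$ conformally onto the unit disk. Put $A=\sqrt{\log T}$ and take the nodes $z_j=e^{jh}$ with $-A\le jh\le\log(MT)+A$. Regard $f$ as an element of the Hardy space $H^2$ of the disk, and project it orthogonally onto the span of the kernels $(1-\zeta(z_j)\zeta)^{-1}$. The projection interpolates at the nodes. It has the form $\sum_jf(x_*+z_j)\chi_j$, with $\chi_j$ real on the real diameter.

The remainder is $\Pi f_1$, where $\Pi$ is the Blaschke product with zeros $\zeta(z_j)$ and $\|f_1\|_{H^2}\le1$. For $z\in[1,MT]$ we have
$$|f_1(\zeta(z))|\le(1-\zeta(z)^2)^{-1/2}\le(MT)^{\pi/(4\theta)},\qquad|\Pi(\zeta(z))|=\prod_j\tanh\frac{\pi|\log z-jh|}{4\theta}.$$
On each side of $\log z$, the $i$-th nearest point $jh$ has distance at most $ih$ for $i\le A/h$. If $h\to0$, this gives
$$-\log|\Pi(\zeta(z))|\ge\frac2h\int_h^A\log\coth\frac{\pi t}{4\theta}\,dt=\frac{\pi\theta-o(1)}h .$$
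The error bound therefore holds for a suitable $h=(\pi\theta-o(1))/T$. The number of nodes is $(1+o(1))h^{-1}\log T$. ∎

To convert dimensions into exponents, note that $N=(c^{-1}+o(1))T\log T$ is equivalent to $T=(c+o(1))N/\log N$.

**Lemma 2 (Zero-free sector).** *Let $\mu\ge0$ and $0<\theta<\Theta(\mu)$. There is $c>0$ such that*
$$|1+b_1e^{-\tau_1z}+b_2e^{-\tau_2z}|\ge c\quad\text{in }\Sigma_\theta$$
*whenever $b_i,\tau_i\ge0$ and $b_1+b_2\le\mu$.*

*Proof.* Denote the sum by $D(z)$ and put $\lambda=\cot\theta$. Then $\mu e^{-\pi\lambda}<1$. The function
$$\operatorname{Re}\big[(1+i\lambda)e^{-t(\lambda+i)}\big]=e^{-\lambda t}(\cos t+\lambda\sin t),\qquad t\ge0,$$
has derivative $-(1+\lambda^2)e^{-\lambda t}\sin t$, so its minimum is $-e^{-\pi\lambda}$. Hence $\operatorname{Re}[(1+i\lambda)D]\ge1-\mu e^{-\pi\lambda}$ on the ray $\arg z=\theta$. By symmetry,
$$|D|\ge c:=(1-\mu e^{-\pi\lambda})\sin\theta$$
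on both boundary rays.

The same argument applies to all smaller positive angles, and $D\ge1$ on $[0,\infty)$. Thus $D$ has no zero in the closed sector. At infinity it tends to a limit which is at least $1$. The maximum principle for $1/D$ proves the claim. ∎

### 2.3 Taylor coefficients and exponential sums

At high frequencies the solutions are holomorphic in the weights on a very large disk. The next lemma extracts their Taylor coefficients at a cost that does not affect exponents.

**Lemma 3 (Taylor coefficients).** *Fix $c,C>0$ and a compact real interval $I$ of positive length. Let $Z(t)=\sum_mZ_mt^m$ be holomorphic with values in a Hilbert space, and let $\|Z(t)\|\le C$ for $|t|\le\exp(c\ell^4)$. For large $N$, every subspace $V$ and every $m\le N/\ell^2$ satisfy*
$$\operatorname{dist}(Z_m,V)\le e^{O(N/\ell^2)}\sup_{t\in I}\operatorname{dist}(Z(t),V)+e^{-N}.$$
*The constants depend only on $c$, $C$ and $I$.*

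*Proof.* Let $n=\lfloor N/\ell^2\rfloor$. By Cauchy's estimate, the Taylor polynomial of degree $n$ differs from $Z$ on $I$ by at most $\exp(-cN\ell^2/2)$.

By Bernstein's growth inequality, a scalar polynomial of degree $n$ that is bounded by $1$ on $I$ is bounded by $C_I^n$ on the unit disk. Its coefficients then have the same bound. We apply this to the scalar product of the Taylor polynomial with any unit vector orthogonal to $V$. ∎

We need two classical facts about exponentials with distinct exponents $\lambda_j>0$. The first is the Müntz distance formula [5, Section 4.2],
$$\operatorname{dist}_{L^2(0,\infty)}\big(e^{-\lambda_jt},\operatorname{span}_{i\ne j}e^{-\lambda_it}\big)=\frac1{\sqrt{2\lambda_j}}\prod_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}. \tag{6}$$
The second is Newman's inequality [13],
$$\|w'\|_{L^\infty(0,\infty)}\le11\Big(\sum_j\lambda_j\Big)\|w\|_{L^\infty(0,\infty)}\quad\text{for }w\in\operatorname{span}_je^{-\lambda_jt}. \tag{7}$$
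It extends from real to complex coefficients by taking real parts of unimodular multiples of $w$.

**Lemma 4 (Independence of powers).** *Let $g$ have a full spectrum, let $\tau_*>0$, and let $N/2\le J\le2N$. For large $N$ there are $\tau_1,\dots,\tau_J\in[\tau_*,N/\ell^6]$ such that, for all $a\in\mathbb C^J$,*
$$\Big\|\sum_ja_je^{-\tau_j\Lambda}g_N\Big\|\ge\exp\Big(-\Big(\frac{\pi^2}2+o(1)\Big)\frac J\ell\Big)\max_j|a_j| .$$

*Proof.* Let $\lambda_j=\tau_j+\nu+1$ form a geometric progression from $\tau_*+\nu+1$ to $N/\ell^6$. Its ratio is $e^h$ with $h=(1+o(1))\ell/J$. The product in (6) equals
$$\prod_{i\ne j}\tanh\frac{|i-j|h}2\ge\exp\Big(-\frac2h\int_0^\infty\log\coth\frac t2\,dt\Big)=e^{-\pi^2/(2h)}.$$
Put $w(t)=\sum_ja_je^{-(\tau_j+\nu)(\ell^4+t)}$ for $t\ge0$. Since $(\tau_j+\nu)\ell^4\le N/\ell^2$, formula (6) yields
$$\|w\|_\infty\ge\|e^{-t}w\|_{L^2(0,\infty)}\ge(2N)^{-1/2}e^{-N/\ell^2}e^{-\pi^2/(2h)}\max_j|a_j| .$$

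Let $|w|$ attain its maximum at $t_*$, and choose $k$ by Definition 2 for $x=\ell^4+t_*$. By (7),
$$|w(\log|k|-\ell^4)|\ge(1-22N^2e^{-\gamma\ell^4})\|w\|_\infty\ge\tfrac12\|w\|_\infty .$$
Because $|\hat g_k|\ge|k|^{-\nu}$, the $k$-th Fourier coefficient of $\sum_ja_je^{-\tau_j\Lambda}g_N$ has at least this modulus. ∎

## 3 Compression of training sets in bilevel image optimization

In this section $f_y$ is either of the multipliers (4) and (5). The training loss contains both $f_y$ and $f_y^2$. We first show that these two terms require separate degrees of freedom.

**Lemma 5 (Widths for positive orders).** *Let $g$ have a full spectrum and let $Y$ be a box. Define*
$$Z^1(y)=f_y(\Lambda)g,\qquad Z^2(y)=\big(f_y(\Lambda)g,\;f_y^2(\Lambda)g\big).$$
*Then, for $\iota=1,2$,*
$$d_N(Z^\iota(Y))\ge\exp\Big(-\Big(\frac{\pi^2}{2\iota}+o(1)\Big)\frac N{\log N}\Big).$$

*Proof.* We shrink $Y$ so that all its lower endpoints are positive, and we replace $g$ by $g_N$. Suppose that $Z^\iota(Y)$ lies within $\varepsilon$ of a space $V$ with $\dim V\le N$. We write $\varepsilon'$ for any quantity of the form $e^{O(N/\ell^2)}(\varepsilon+e^{-N})$.

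We first reduce model (2) to model (1). Fix $q$. Let $\beta$ and $t=\beta/\alpha$ vary independently in two small intervals, chosen so that the parameter stays in $Y$. For $x\ge\ell^4$ and complex $|t|\le\exp(q\ell^4/2)$ we have $|D_y(x)|\ge1/2$. So $Z^\iota$ is holomorphic and uniformly bounded in this disk. At $t=0$ the multiplier (5) equals $F_{p+q,\beta}$. Lemma 3 with $m=0$ shows that the corresponding vectors for (1), on a fixed box, lie within $\varepsilon'$ of $V$.

Now consider (1). For $x\ge\ell^4$ and $|\alpha|\le\exp(p_0\ell^4/2)$ we have the uniformly bounded expansion
$$\big(F_{p,\alpha}(x),\,F_{p,\alpha}(x)^2\big)=\sum_{m\ge1}(-1)^{m-1}\alpha^me^{-mpx}\,(1,\,1-m).$$
Choose $\tau_*$ so that, for every $\tau\ge\tau_*$, the interval $[\tau/p_1,\tau/p_0]$ contains two consecutive integers $m$ and $m+1$. For $\tau\le N/\ell^6$ and large $N$, both are at most $N/\ell^2$.

Let $\iota=2$. We apply Lemma 3 with $p=\tau/m$ and with $p=\tau/(m+1)$. It shows that $(1,1-m)e^{-\tau\Lambda}g_N$ and $(1,-m)e^{-\tau\Lambda}g_N$ lie within $\varepsilon'$ of $V$. Linear combinations with coefficients $O(N)$ give the same conclusion for
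$$(e^{-\tau\Lambda}g_N,\,0)\quad\text{and}\quad(0,\,e^{-\tau\Lambda}g_N).$$
For $\iota=1$ we obtain it directly for $e^{-\tau\Lambda}g_N$.

Take $J=\lfloor N/\iota\rfloor+1$ and the exponents of Lemma 4. This gives $\iota J>N$ vectors within $\varepsilon'$ of $V$. Some linear combination of them, with largest coefficient of modulus $1$, is orthogonal to $V$. Its norm is at most $\iota J\varepsilon'$. By Lemma 4 it is at least $\exp(-(\pi^2/2+o(1))J/\ell)$, which proves the bound for $\varepsilon$. ∎

### 3.1 The bilevel problem

Let $Y$ be a box. We assume that $\varphi\in C^2(Y^\circ)$ is strongly convex and tends to infinity at $\partial Y$. For $\omega\ge0$ and $0<r\le1$ let
$$\mathcal D=\{(g,u_d):|g|_\omega\le r,\ |u_d|_\omega\le r\}.$$
A *training set* is a finitely supported probability measure $\rho$ on $\mathcal D$. Its loss and its reduced functional are
$$\mathcal L_\rho(y)=\frac12\int\|f_y(\Lambda)g-u_d\|^2\,d\rho,\qquad j_\rho=\mathcal L_\rho+\varphi .$$

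Since $0\le\mathcal L_\rho\le2$, the functional $j_\rho$ has minimizers, and they lie in $\{\varphi\le\min\varphi+2\}$. Fix a box $Y'\subset Y^\circ$ which contains this set in its interior. The $y$-derivatives of $f_y(x)$ up to order two are bounded for $y\in Y'$ and $x\ge0$. Hence $|\nabla^2\mathcal L_\rho|\le Cr^2$ on $Y'$.

We call $r$ *small* if $Cr^2$ is at most half the convexity constant of $\varphi$. This condition depends only on $Y$ and $\varphi$, and we assume it for the rest of the section. Then $j_\rho$ has a unique minimizer $\bar y(\rho)$, and
$$\kappa|y-\bar y(\rho)|\le|\nabla j_\rho(y)|\le C|y-\bar y(\rho)|\quad\text{for }y\in Y', \tag{8}$$
with $\kappa,C>0$ independent of $\rho$.

**Lemma 6 (Approximation of the gradient).** *As $T\to\infty$, there are $n=(2/\pi^2+o(1))T\log T$ points $x_i\geq0$ and bounded real functions $\chi_i$ on $X$ such that*
$$\Big|\nabla\mathcal L_\rho(y)-\sum_{i=1}^n\Big(\tfrac12A_i\nabla_yf_y^2(x_i)-B_i\nabla_yf_y(x_i)\Big)\Big|\le e^{-T} \tag{9}$$
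*for all training sets $\rho$ and all $y\in Y'$. Here*
$$A_i=\int(\chi_i(\Lambda)g,g)\,d\rho,\qquad B_i=\int\operatorname{Re}(\chi_i(\Lambda)g,u_d)\,d\rho .$$

*Proof.* We have
$$\nabla\mathcal L_\rho(y)=\int\Big[\tfrac12\big((\nabla_yf_y^2)(\Lambda)g,g\big)-\operatorname{Re}\big((\nabla_yf_y)(\Lambda)g,u_d\big)\Big]d\rho .$$
All parameters are bounded away from zero on $Y'$. So the denominators $1+\alpha e^{-pz}$ and $D_y(z)$ have modulus at least $1/2$ in some half-plane $\operatorname{Re}z\ge x_*$. For $\theta<\pi/2$, the components of $\nabla_yf_y$ and $\nabla_yf_y^2$ are therefore holomorphic and uniformly bounded in $x_*+\Sigma_\theta$. On $[0,\infty)$ they are $O(e^{-cx})$ for some $c>0$.

Lemma 1 with $M=1/c$ approximates them on all of $X$ with error $Ce^{-T}$. We insert the approximations into the formula for $\nabla\mathcal L_\rho$ and increase $T$ by a constant to absorb $C$. Finally we let $\theta$ tend to $\pi/2$ sufficiently slowly. ∎

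For the lower bounds we construct a family of training sets that can be told apart by their optimal parameters. For $k\in\mathbb N$ let $\psi_k(\xi)=\sqrt2\cos(k\xi_1)$. The image
$$g^*=\sum_{k\ge1}k^{-2-2\omega}\psi_k$$
has a full spectrum. Let $Z(y)$ denote the vector $Z^2(y)$ of Lemma 5 for $g^*$. Let $H_K\subset L^2\times L^2$ be the real space of all
$$w=\Big(\sum_{k\le K}a_k\psi_k,\ \sum_{k\le K}b_k\psi_k\Big),\qquad a_k,b_k\in\mathbb R,$$
and let $U_K$ be its closed unit ball. Finally, let $y_0$ be the minimizer of $\varphi$.

**Lemma 7 (Test family).** *There are a box $Y''\subset Y'$ containing $y_0$ and a constant $C$ with the following property. For every $K$ there is an affine map $w\mapsto\rho_w$ from $U_K$ to the training sets such that*
$$\Big|\bar y\Big(\frac{\rho_w+\rho'}2\Big)-\bar y\Big(\frac{\rho_{w'}+\rho'}2\Big)\Big|\le2\varepsilon\quad\text{for all training sets }\rho' \tag{10}$$
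*implies*
$$|(w-w',Z(y)-Z(y_0))|\le C\varepsilon\quad\text{for all }y\in Y''. \tag{11}$$

*Proof.* We first show that a single pair can produce any small gradient. In model (1), the $y$-derivatives of $1/f_y$ at $y_0$ form a basis of the span of $e^{px}$ and $xe^{px}$. In model (2) they form a basis of the span of these two functions together with $e^{(p+q)x}$ and $xe^{(p+q)x}$. No nonzero function in these spaces vanishes at all points $\log k$. Hence there are distinct integers $k_1,\dots,k_{\dim Y}$ for which the vectors $\nabla_yf_{y_0}(\log k_i)$ form a basis of the parameter space.

For a fixed small $\sigma_0>0$ and $|t_i|\le1$, the pair
$$g=\sigma_0\sum_i\psi_{k_i},\qquad u_d=f_y(\Lambda)g-\sigma_0\sum_it_i\psi_{k_i}$$
belongs to $\mathcal D$. The gradient of its loss at $y$ is $\sigma_0^2\sum_it_i\nabla_yf_y(\log k_i)$. So there are $c>0$ and a box $Y''$ around $y_0$ such that, for each $y\in Y''$, these gradients cover the ball of radius $2c$ about zero. We shrink $Y''$ so that $2|\nabla\varphi|\le c$ on it.

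Next we define $\rho_w$. For $k\le K$ and both signs, we give the pair
$$\sigma k^{-\omega}(\psi_k,\mp\psi_k)\quad\text{the weight}\quad\frac{2+b_k\pm a_k/2}{20k^2}.$$
These weights are positive and their sum is less than $1$. The remaining weight is given to $(0,0)$. We fix $\sigma\le r$, independently of $K$, so small that $|\nabla\mathcal L_{\rho_w}|\le c$ on $Y'$. Writing $f=f_y(\log k)$, we find
$$\mathcal L_{\rho_w}(y)=\frac{\sigma^2}{20}\sum_{k\le K}k^{-2-2\omega}\big[(2+b_k)(f^2+1)+a_kf\big].$$
Thus $\mathcal L_{\rho_w}-\mathcal L_{\rho_{w'}}$ equals $\frac{\sigma^2}{20}(w-w',Z(y))$, up to a term independent of $y$.

Given $y\in Y''$, choose a single pair $\rho'$ with
$$\nabla\mathcal L_{\rho'}(y)=-2\nabla\varphi(y)-\nabla\mathcal L_{\rho_w}(y).$$
By (8), the first minimizer in (10) is exactly $y$. The gradient of the second functional at $y$ is $\frac12\nabla(\mathcal L_{\rho_{w'}}-\mathcal L_{\rho_w})(y)$. By (8) and (10), it is $O(\varepsilon)$. Integration along the segment from $y_0$ to $y$ gives (11). ∎

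### 3.2 Averaged statistics

**Definition 3 (Optimal parameter error).** Let
$$\varepsilon_N=\inf_{\Psi,\Phi}\ \sup_\rho\ \Big|\bar y(\rho)-\Phi\Big(\int\Psi\,d\rho\Big)\Big|,$$
where $\Psi:\mathcal D\to\mathbb R^N$ and $\Phi:\mathbb R^N\to Y$ are arbitrary maps.

The projection and interpolation schemes of [3], applied to a training set, are of this form. For each retained frequency they use the two statistics $|\hat g_k|^2$ and $\operatorname{Re}(\hat g_k\overline{\hat u_{d,k}})$ of the discretized pair.

**Theorem 1 (Optimal rate for the learned parameters).** *Consider model (1) or (2) on a box $Y$, with a barrier as in Section 3.1. Let $\omega\ge0$ and let $r$ be small. Then*
$$\varepsilon_N=\exp\Big(-\Big(\frac{\pi^2}4+o(1)\Big)\frac N{\log N}\Big).$$

*Proof.* For the upper bound we use the $2n=(4/\pi^2+o(1))T\log T$ averages $A_i,B_i$ of Lemma 6. Add $\nabla\varphi$ to the sum in (9), and let $\Phi$ return a point of $Y'$ at which this vector field has minimal norm. At that point $|\nabla j_\rho|\le2e^{-T}$. By (8), the parameter error is at most $2e^{-T}/\kappa$.

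For the lower bound let $\Psi$ and $\Phi$ have worst-case error at most $\varepsilon$. The map $w\mapsto\int\Psi\,d\rho_w$ is affine. Let $V\subset H_K$ be the orthogonal complement of the kernel of its linear part, so that $\dim V\le N$.

If $w\in U_K$ is orthogonal to $V$, then $\rho_w$ and $\rho_0$ have the same averages. This remains true after mixing both with any $\rho'$. Hence (10) and (11) hold with $w'=0$. Therefore the projection of $Z(y)-Z(y_0)$ onto $H_K$ lies within $C\varepsilon$ of $V$ for all $y\in Y''$.

The projection error tends to zero uniformly as $K\to\infty$. Adding $Z(y_0)$ to the complex span of $V$, we obtain $d_{N+1}(Z(Y''))\le C\varepsilon$. Lemma 5 with $\iota=2$ completes the proof. ∎

The lower bound uses only real trigonometric polynomials. If $\Phi$ is continuous, it also holds for equally weighted lists of pairs with repetitions. This follows by approximating the weights by rational numbers.

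### 3.3 Memory for updating the parameters

We now drop the requirement that the stored numbers are averages. To exclude the trivial solution of storing $\bar y(\rho)$ itself, we require that further training data can be added later.

**Definition 4 (Memory).** Let $\mathsf b(\varepsilon)$ be the least integer $b$ for which there are maps $\Psi$, from the training sets to $\{0,1\}^b$, and $\Phi$ such that
$$\Big|\Phi(\Psi(\rho),\rho')-\bar y\Big(\frac{\rho+\rho'}2\Big)\Big|\le\varepsilon\quad\text{for all training sets }\rho,\rho'.$$

**Theorem 2 (Optimal memory).** *Under the assumptions of Theorem 1, as $T\to\infty$,*
$$\mathsf b(e^{-T})=\Big(\frac2{\pi^2\log2}+o(1)\Big)T^2\log T .$$

*Proof.* We begin with the upper bound. Let $\mathcal K$ be the set of all gradients $\nabla\mathcal L_\rho$ on $Y'$, with the supremum norm. This set is bounded. Fix an integer $m$ and put $T_i=iT/m$. By Lemma 6, for $1\le i\le m$ the set $\mathcal K$ lies within $e^{-T_i}$ of a real space of dimension
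$$n_i\le(4/\pi^2+o(1))T_i\log T .$$

Consider a subset of $\mathcal K$ with diameter at most $Ce^{-T_{i-1}}$. Its approximants in this space lie in a ball of radius $(C+2)e^{-T_{i-1}}$. By volume comparison, that ball is covered by $(C'e^{T/m})^{n_i}$ balls of radius $e^{-T_i}$. The subset thus splits into that many parts of diameter at most $4e^{-T_i}$.

After $m$ such steps, the logarithm of the number of parts is at most
$$\sum_{i=1}^mn_i\Big(\frac Tm+O(1)\Big)\le\Big(\frac2{\pi^2}\,\frac{m+1}m+o(1)\Big)T^2\log T .$$
We store the index of the part, and the decoder replaces $\rho$ by a fixed representative of that part. By (8), the parameter error is $O(e^{-T})$. We increase $T$ by a constant and then let $m\to\infty$.

For the lower bound put $\varepsilon=e^{-T}$, $n=\lfloor4\pi^{-2}T\log T\rfloor$ and $d_i=d_i(Z(Y''))$. Choose $y_1,\dots,y_n\in Y''$ successively so that
$$\operatorname{dist}\big(Z(y_i),\operatorname{span}\{Z(y_0),\dots,Z(y_{i-1})\}\big)\ge d_i .$$
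The real vectors $Z(y_i)-Z(y_0)$ then have Gram determinant at least $\prod_id_i^2$. For large $K$, the image of $U_K$ under
$$w\mapsto\big((w,Z(y_i)-Z(y_0))\big)_{i=1}^n$$
is therefore an ellipsoid in $\mathbb R^n$ of volume at least $n^{-n}\prod_id_i$.

If $\rho_w$ and $\rho_{w'}$ have the same code, then (10) holds. By (11), the ellipsoid is covered by $2^{\mathsf b(\varepsilon)}$ cubes of side $C\varepsilon$. Comparing volumes and using Lemma 5 gives
$$\mathsf b(\varepsilon)\log2\ge nT-\Big(\frac{\pi^2}8+o(1)\Big)\frac{n^2}{\log n}-O(n\log n)=\Big(\frac2{\pi^2}+o(1)\Big)T^2\log T. \qquad∎$$

## 4 Optimal trial spaces in image regularization

We now fix an image and approximate its solutions on the whole box. Any method whose discrete solutions lie in one $N$-dimensional space has worst-case error at least $d_N$, even if the space is adapted to the image.

The barrier keeps the learned orders away from zero, but the boxes in [3] extend to the order zero. This changes the exponent. For $\mu>1$, the multiplier $F_{q,\mu}$ has poles at $(\log\mu\pm i\pi)/q$. As $q\to0$, they move to infinity along the rays of angle $\pm\Theta(\mu)$. The next lemma shows that no trial space can avoid their effect.

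**Lemma 8 (Widths for vanishing orders).** *Let $g$ have a full spectrum, let $\mu>1$ and let $q_1>0$. Then*
$$d_N\big(\{F_{q,\mu}(\Lambda)g_N:0<q\le q_1\}\big)\ge\exp\Big(-(\pi\Theta(\mu)+o(1))\frac N{\log N}\Big).$$

*Proof.* Put $\vartheta=\Theta(\mu)<\pi/2$ and fix $0<\delta<1$. Suppose that the set lies within $\varepsilon$ of a space $V$ with $\dim V\le N$. We construct a function that is bounded by $e^{O(N/\ell^2)}\varepsilon$ on a real half-line but cannot be too small near the lines $\operatorname{Im}w=\pm\vartheta$.

*Step 1: the kernel.* Define
$$Q(w)=\frac{e^w}{\mu+\exp(e^w)} .$$
In a closed strip slightly wider than $|\operatorname{Im}w|\le\vartheta$, its only poles are $\log(\log\mu\pm i\pi)$. They are simple, with imaginary parts $\pm\vartheta$ and residue $-1/\mu$. In this strip, $Q(w)=O(e^{\operatorname{Re}w})$ as $\operatorname{Re}w\to-\infty$, and
$$|Q(w)|\le\exp(-ce^{\operatorname{Re}w})\quad\text{for large }\operatorname{Re}w. \tag{12}$$
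Let $\hat Q(\xi)=\int_{\mathbb R}Q(t)e^{-i\xi t}dt$. Moving the contour across one pole gives $|\hat Q(\xi)|=(2\pi/\mu+o(1))e^{-\vartheta|\xi|}$ as $|\xi|\to\infty$. So there is $\xi_0$ such that
$$|\hat Q(\xi)|\ge\mu^{-1}e^{-\vartheta|\xi|}\quad\text{for }|\xi|\ge\xi_0. \tag{13}$$
For small $h>0$ we also have
$$|Q(w)|+|Q'(w)|\le Ch^{-2}e^{-|\operatorname{Re}w|}\quad\text{for }|\operatorname{Im}w|\le\vartheta-h. \tag{14}$$

*Step 2: a functional that vanishes on $V$.* Let $J=\lceil(1+\delta)N\rceil$. Take equidistant points $t_1<\dots<t_J$ from $\log(q_1\ell^4)$ to $\log(q_1N/\ell^2)$. Their spacing is $h=(1+o(1))\ell/J$.

Choose $k_j$ by Definition 2 for $x=e^{t_j}/q_1$. Put $x_j=\log|k_j|$ and $\tilde t_j=\log(q_1x_j)$. Then $0\le\tilde t_j-t_j\le e^{-\gamma\ell^4}$, and the $k_j$ are distinct. For $a\in\mathbb C^J$ define
$$\lambda_a(u)=\sum_ja_jx_j\frac{\hat u_{k_j}}{\hat g_{k_j}},\qquad P_a(\xi)=\sum_ja_je^{i\xi t_j}.$$
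The functional $\lambda_a$ has norm at most $e^{O(N/\ell^2)}|a|$. The vectors $a$ with $\lambda_a|_V=0$ form a space of dimension at least $\delta N$.

The nonnegative Hermitian form $\frac h{2\pi}\int_{|\xi|\le\xi_0}|P_a|^2d\xi$ has trace $Jh\xi_0/\pi=O(\ell)$. So this space contains a unit vector $a$ on which the form is at most $1/2$. We fix such a vector. Parseval's identity on $|\xi|\le\pi/h$ gives
$$\frac h{2\pi}\int_{\xi_0\le|\xi|\le\pi/h}|P_a|^2d\xi\ge\frac12. \tag{15}$$

Let $G(w)=\sum_ja_jQ(w+\tilde t_j)$. For real $t\le0$ and $q=q_1e^t$ we have $G(t)=\frac q\mu\lambda_a(F_{q,\mu}(\Lambda)g_N)$. Hence
$$\sup_{t\le0}|G(t)|\le e^{O(N/\ell^2)}\varepsilon. \tag{16}$$

*Step 3: a lower bound near the poles.* Put $\eta_1=\vartheta-h$ and $\eta_2=\eta_1-h\ell^2$. Define $G_0$ like $G$, with $t_j$ in place of $\tilde t_j$. Plancherel's theorem, (13) and (15) yield
$$\sum_\pm\|G_0(\cdot\pm i\eta_2)\|_{L^2(\mathbb R)}^2=\frac1{2\pi}\int2\cosh(2\eta_2\xi)\,|\hat Q|^2|P_a|^2d\xi\ge\frac{e^{-2\pi(1+\ell^2)}}{2h\mu^2}.$$
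By (14), the $L^2$ norm of $G-G_0$ on these lines is at most $N^{O(1)}e^{-\gamma\ell^4}$. Thus
$$\max_\pm\|G(\cdot\pm i\eta_2)\|_{L^2(\mathbb R)}\ge\exp\big(-(\pi+o(1))\ell^2\big). \tag{17}$$

*Step 4: propagation of smallness.* Put $T=(1+\delta)\pi\vartheta/h$, and suppose that $|G|\le e^{-T}$ on $(-\infty,0]$. By (14),
$$|G(w)|\le N^Ce^{-|\operatorname{Re}w|}\quad\text{for }|\operatorname{Im}w|\le\eta_1. \tag{18}$$
In the strip $0\le\eta\le\eta_1$ consider the harmonic function
$$\Omega(t+i\eta)=1-\frac\eta{\eta_1}-e^{\pi t/(2\eta_1)}\cos\frac{\pi\eta}{2\eta_1}.$$
It is at most $1$, it vanishes on the upper edge, and it is nonpositive on $[0,\infty)$. Hence the subharmonic function $\log|G|+T\Omega$ is bounded above and is at most $C\ell$ on both edges. By the Phragmén–Lindelöf principle [14, Section 2.3], it is at most $C\ell$ throughout the strip.

If $e^t\le1/\ell$, then
$$\Omega(t+i\eta_2)\ge\frac{h\ell^2}{\eta_1}\Big(1-\frac\pi2e^{\pi t/(2\eta_1)}\Big)\ge(1-o(1))\frac{h\ell^2}\vartheta .$$
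For these $t$ we obtain
$$|G(t+i\eta_2)|\le\exp\big(-(1+\delta-o(1))\pi\ell^2\big). \tag{19}$$
If $e^t\ge1/\ell$, then $e^{t+\tilde t_j}\ge q_1\ell^3$ for all $j$, and (19) follows from (12). The lower half of the strip is treated in the same way.

We use (19) for $|t|\le\ell^3$ and (18) for $|t|>\ell^3$. Both norms in (17) are then at most $\exp(-(1+\delta-o(1))\pi\ell^2)$. For large $N$ this is a contradiction.

Consequently the left side of (16) exceeds $e^{-T}$, where $T=((1+\delta)^2\pi\vartheta+o(1))N/\ell$. All estimates are uniform in $V$, and $\delta$ is arbitrary. ∎

**Theorem 3 (Optimal rate for regularization).** *Let $Y$ be a box for (1), and let $g\in H^\omega$, $\omega>0$, have a full spectrum. Put $\mu=\alpha_1$ if $p_0=0$, and $\mu=0$ if $p_0>0$. Then*
$$d_N\big(\{f_y(\Lambda)g:y\in Y\}\big)=\exp\Big(-(\pi\Theta(\mu)+o(1))\frac N{\log N}\Big).$$
*The upper bound holds for every $g\in H^\omega$.*

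*Proof.* Let $\theta<\Theta(\mu)$. The multipliers (4) are holomorphic and uniformly bounded in some shifted sector $x_*+\Sigma_\theta$. For $p_0=0$ this follows from Lemma 2. For $p_0>0$ we choose $x_*$ with $\alpha_1e^{-p_0x_*}\le1/2$.

Apply Lemma 1 with $M=1/\omega$, and let $V$ be the span of the images $\chi_i(\Lambda)g$. Then
$$\operatorname{dist}(f_y(\Lambda)g,V)\le Ce^{-T}\|g\|+e^{-\omega MT}|g|_\omega\le C'e^{-T}|g|_\omega .$$
Letting $\theta\to\Theta(\mu)$ proves the upper bound.

For $\mu\le1$, the lower bound is Lemma 5 with $\iota=1$. For $\mu>1$ it is Lemma 8, applied to the edge $\alpha=\alpha_1$ of the box. ∎

## 5 Optimal trial spaces in image decomposition

The decomposition model has four parameters and two components. Its widths still decay on the scale $N/\log N$, and the constant depends on which orders are allowed to vanish.

**Theorem 4 (Optimal rate for decomposition).** *Let $Y$ be a box for (2), and let $g\in H^\omega$, $\omega>0$, have a full spectrum. Put*
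$$\mu=\begin{cases}0,&q_0>0,\\ \beta_1/\alpha_0,&q_0=0<p_0,\\ \beta_1/\alpha_0+\beta_1,&q_0=p_0=0.\end{cases}$$
*Let $\mathcal U$ and $\mathcal V$ be the sets of components $u$ and $v$ obtained for $y\in Y$. Then both $d_N(\mathcal U)$ and $d_N(\mathcal U\cup\mathcal V)$ have exponent $\pi\Theta(\mu)$. The upper bound holds for every $g\in H^\omega$.*

*Proof.* Let $\theta<\Theta(\mu)$. The two exponential terms of $D_y$ have the rates $q$ and $p+q$. Omit each term whose rate is bounded away from zero on $Y$. The coefficients of the remaining terms add up to at most $\mu$. By Lemma 2, what remains of $D_y$ has modulus at least $c>0$ in $\Sigma_\theta$.

For sufficiently large $x_*$, the omitted terms contribute at most $c/2$ when $\operatorname{Re}z\ge x_*$. Thus $1/D_y$ and $f_y$ are holomorphic and uniformly bounded in $x_*+\Sigma_\theta$. The upper bound for $\mathcal U\cup\mathcal V$ now follows as in Theorem 3.

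It remains to bound $d_N(\mathcal U)$ from below. For $\mu\le1$ we use Lemma 5, so let $\mu>1$.

If $p_0=q_0=0$, take $p=0$, $\alpha=\alpha_0$ and $\beta=\beta_1$. Then $f_y=(\beta_1/\mu)F_{q,\mu}$, and Lemma 8 applies.

If $q_0=0<p_0$, fix $p=p_0$ and a number $\mu'$ with $\max\{1,\beta_0/\alpha_1\}<\mu'<\mu$. The parameters $(p,\beta/\mu',q,\beta)$ belong to $Y$ for all $q\in[0,q_1]$ and all $\beta$ in an interval of positive length. For them,
$$f_y=\frac{\beta R_q}{1+\beta R_q},\qquad R_q(x)=\frac{e^{-px}}{\mu'+e^{qx}}\le e^{-px}.$$
So $f_y(\Lambda)g_N$ is holomorphic and bounded for $|\beta|\le\exp(p\ell^4/2)$, uniformly in $q$. Lemma 3 with $m=1$ gives
$$d_N\big(\{R_q(\Lambda)g_N:0<q\le q_1\}\big)\le e^{O(N/\ell^2)}d_N(\mathcal U)+e^{-N}.$$
We have $\mu'R_q(\Lambda)g_N=F_{q,\mu'}(\Lambda)(e^{-p\Lambda}g)_N$, and $e^{-p\Lambda}g$ has a full spectrum. Lemma 8 bounds the left side from below. Letting $\mu'\to\mu$ finishes the proof. ∎

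The table evaluates Theorems 3 and 4. Its last two rows are the parameter ranges of the experiments in [3].

| Model and parameter range | $\mu$ | Exponent $\pi\Theta(\mu)$ |
|---|---|---|
| Either model, orders bounded away from zero | $0$ | $\pi^2/2\approx4.935$ |
| (1) with $s\in[0,\frac12]$, $\alpha\in[0,250]$ | $250$ | $\approx1.625$ |
| (2) with $s_1\in[0,\frac12]$, $s_2\in[-1,0]$, $\alpha\in[10^{-2},10^4]$, $\beta\in[0,10^5]$ | $1.01\cdot10^7$ | $\approx0.604$ |

For these ranges, admitting orders down to zero multiplies the asymptotically necessary dimension by about $3$ for regularization and by about $8$ for decomposition.

## 6 Conclusion and outlook

The algebraic error estimate of [3] can be improved to a rate of the form $\exp(-cN/\log N)$, and under the stated assumptions we have found the best constant $c$. For parameters learned from averaged statistics of small data it is $\pi^2/4$. For trial spaces it is $\pi$ times the half-angle of the widest shifted sector, up to a half-plane, in which the multipliers are uniformly bounded. In both cases the optimal rate is attained by interpolation in the logarithm of the frequency, with nodes that do not depend on the data.

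The terms $o(1)$ depend on the parameter box, and we have not estimated the resolution at which the asymptotic regime begins. Randomized encodings are not covered by Theorem 2. It is also open what the corresponding rates are for data so large that the minimizer need not be unique, and for nonquadratic models such as total variation denoising [15].

## References

1. Antil, H., Bartels, S.: Spectral approximation of fractional PDEs in image processing and phase field modeling. Comput. Methods Appl. Math. **17**, 661–678 (2017)
2. Antil, H., Otárola, E., Salgado, A.J.: Optimization with respect to order in a fractional diffusion model: analysis, approximation and algorithmic aspects. J. Sci. Comput. **77**, 204–224 (2018)
3. Bartels, S., Weber, N.: Parameter learning and fractional differential operators: application in image regularization and decomposition. arXiv:2001.03394 (2020)
4. Bonito, A., Guignard, D., Zhang, A.R.: Reduced basis approximations of the solutions to spectral fractional diffusion problems. arXiv:1905.01754 (2019)
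5. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
6. Danczul, T., Hofreither, C., Schöberl, J.: A unified rational Krylov method for elliptic and parabolic fractional diffusion problems. arXiv:2103.13068 (2021)
7. Fisher, S.D., Micchelli, C.A.: The $n$-width of sets of analytic functions. Duke Math. J. **47**, 789–801 (1980)
8. Gribonval, R., Blanchard, G., Keriven, N., Traonmilin, Y.: Compressive statistical learning with random feature moments. Math. Stat. Learn. **3** (2021)
9. Li, A., Li, Y.: A new rational approximation algorithm via the empirical interpolation method. arXiv:2406.19339 (2024)
10. Lorentz, G.G.: Metric entropy and approximation. Bull. Amer. Math. Soc. **72**, 903–937 (1966)
11. Moussa, J.E.: Minimax rational approximation of the Fermi–Dirac distribution. arXiv:1605.03085 (2016)
12. Newman, D.J.: Rational approximation to $|x|$. Michigan Math. J. **11**, 11–14 (1964)
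13. Newman, D.J.: Derivative bounds for Müntz polynomials. J. Approx. Theory **18**, 360–362 (1976)
14. Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press, Cambridge (1995)
15. Rudin, L.I., Osher, S., Fatemi, E.: Nonlinear total variation based noise removal algorithms. Phys. D **60**, 259–268 (1992)
16. Sprekels, J., Valdinoci, E.: A new type of identification problems: optimizing the fractional order in a nonlocal evolution equation. SIAM J. Control Optim. **55**, 70–93 (2017)
17. Sugihara, M.: Near optimality of the sinc approximation. Math. Comp. **72**, 767–786 (2003)
18. Tsitsiklis, J.N., Luo, Z.-Q.: Communication complexity of convex optimization. J. Complexity **3**, 231–243 (1987)
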